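# Matching the likelihood of the best mixture of product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that, for an arbitrary distribution on $[b]^n$, finds a model whose KL divergence is within $\epsilon$ of that of the best mixture of $k$ product distributions. It runs in time $(nb/\epsilon)^{O(\log(k/\epsilon))}$. The exponent of $n$ matches a statistical query lower bound, and the guarantee extends to online prediction of individual sequences.

## 1 Introduction

A mixture of product distributions is one of the simplest descriptions of clustered data. It is usually fitted by running EM in the hope of maximizing the likelihood. The user rarely believes that the data came from such a mixture. The mixture is an approximation, and the likelihood measures its quality.

The computational theory mostly addresses a narrower question. Freund and Mansour [FM99] showed how to estimate a mixture of two product distributions in KL divergence, provided that the examples really are drawn from one. Most later algorithms keep this assumption or tolerate a small departure from it. On general data, however, the divergence of the best mixture can grow linearly with the number $n$ of attributes.

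Here we remove the assumption. For **every** distribution $P$ on $[b]^n$, our algorithm finds a distribution $F$, which can be evaluated and sampled efficiently, such that

$$KL(P\|F)\;\le\;\min_{Q}KL(P\|Q)+\epsilon .$$

The minimum is over all mixtures of $k$ product distributions, with no conditions on their weights, marginals or separation. The error $\epsilon$ is per example, not per attribute. The time and the sample size are

$$(nb/\epsilon)^{O(\log(k/\epsilon))},$$

which is polynomial for fixed $k$ and $\epsilon$, and quasi-polynomial in general. The examples need not even be random. On any sequence of at least this length, the algorithm predicts online with expected average log-loss at most $\epsilon$ above that of the maximum likelihood mixture.

Two features of the result cannot be avoided. The model $F$ is not itself a mixture of $k$ products, and insisting on one makes the problem NP-hard even for $k=2$ and error $n^{0.99}$. Also, statistical query algorithms need complexity $n^{\Omega(\log(k/\epsilon))}$.

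The algorithm rests on two ideas. The first develops the held-out attributes of [FM99], where some attributes are used to split the sample and the others are estimated within the parts. We hold out each attribute in turn and forecast it from its predecessors. We never split the sample. Instead, a kernel treats two examples as similar when *the forecasts made for them so far* are similar. Although the components of the best mixture are unknown, closeness of the forecasts to any one of them is measured by a function of norm one for this kernel.

The second idea is a pointwise inequality. We bound the log-likelihood ratio between any mixture and any forecaster by a supermartingale that has small norm for the kernel. It is then enough to keep all such supermartingales small on average.

We mention the closest earlier work. For data generated by a mixture, the case $k=2$ is treated in [FM99, CGG01]. Feldman, O'Donnell and Servedio [FOS08] learn $k$ components in KL divergence in time $(n/\epsilon)^{O(k^3)}$ over a fixed alphabet. Chen and Moitra [CM19] reduce the exponent to $O(k^2)$ for binary attributes and total variation distance. They also prove a statistical query lower bound of $n^{\Omega(\sqrt k)}$, for accuracy exponentially small in $\sqrt k$. At constant accuracy our exponent is $O(\log k)$, so it improves these upper bounds even on their own problem.

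For misspecified data, efficient algorithms in total variation distance are known for two balanced components [DKK+16] and for one general component [ADKL25]. Their guarantees are informative only when $P$ is close to the model. Oracle inequalities for the log-loss on general data are classical [LB99, JRT08], but here they require a global nonconvex optimization or exponentially many candidates.

Several of our tools are borrowed. Keeping kernel tests small is *defensive forecasting* [VTS05], and supermartingales were used to derive regret bounds in [CKZV10]. Replacing the fixed point in that method by a random forecast follows [FH21, ZAT+25, FP26]. Thus Section 4.1 is an adaptation of known arguments. Chen and Kalavasis [CK26] approximate square roots of density ratios by polynomials, around crude estimates of the components, to learn well-specified Gaussian mixtures. We expand around the forecasts and need no such estimates. Controlling long products through a few symmetric polynomials is due to Gopalan and Yehudayoff [GY14], and we use Tao's sharp form of their inequality [Tao23].

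Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 contains its analysis, and Section 5 the two lower bounds.

## 2 Model and Notation

### 2.1 Notation

Logarithms are natural unless a base is shown. We assume $b,k\ge2$ and $0<\epsilon\le1/2$. The letters $C,C_1,C_2$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. The vector $\mathbf 1_a\in\mathbb R^b$ is the $a$th unit vector. We write $e_\ell$ for the $\ell$th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. Running times count real arithmetic operations, including square roots, exponentials and logarithms.

A kernel is a function $K(z,z')=\langle\Phi(z),\Phi(z')\rangle$, where $\Phi$ maps into a Hilbert space. The *norm* of a function $f$ for $K$ is the least $\|w\|$ such that $f=\langle w,\Phi(\cdot)\rangle$. We use two standard facts, obtained from direct sums and tensor products of feature maps.

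- The norm of $f$ for $K+K'$ is at most its norm for $K$.
- The norm of $ff'$ for $KK'$ is at most the norm of $f$ for $K$ times the norm of $f'$ for $K'$.

### 2.2 Product distributions and forecasters

A product distribution on $[b]^n$ has the form $R(x)=\prod_jR_j(x_j)$. We denote by $\mathcal M_k$ the set of mixtures of at most $k$ product distributions.

Put $\gamma=\epsilon/n$. A *forecast* is a distribution $p$ on $[b]$ with $p(a)\ge\gamma/b$ for all $a$. The forecasts form a convex set $\mathcal P$. A *transcript* of length $j$ is a sequence $z_{\le j}=(z_1,\dots,z_j)$ of pairs $z_i=(p_i,x_i)\in\mathcal P\times[b]$.

A *forecaster* is a rule that computes $p_j$ from $z_{<j}$. Running it on an example $x$ produces the *transcript of $x$*. It defines the distribution $F(x)=\prod_jp_j(x_j)$, which we identify with the forecaster. One run of the rule suffices to evaluate $F$ or to sample from it.

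### 2.3 Learning algorithm

The loss of $F$ on $P$ is $\mathrm{Loss}_P(F)=E_{x\sim P}[-\log F(x)]$. It exceeds $KL(P\|F)$ by the entropy of $P$, so differences of losses equal differences of divergences. An *agnostic learner with error $\epsilon$* receives independent examples from an arbitrary $P$. With probability $1-\delta$ it must output $F$ with

$$\mathrm{Loss}_P(F)\le\min_{Q\in\mathcal M_k}\mathrm{Loss}_P(Q)+\epsilon .$$

In the *online* problem an arbitrary sequence $x^1,\dots,x^T$ is fixed in advance. In round $t$ the algorithm announces a distribution $F^t$ and then sees $x^t$. Its average regret against $Q$ is

$$\mathrm{Reg}(Q)=\frac1T\sum_{t=1}^TE\Big[\log\frac{Q(x^t)}{F^t(x^t)}\Big],$$

where the expectation is over the algorithm's coins. We solve the online problem first and derive the agnostic learner from it.

## 3 The Algorithm

### 3.1 Overview

Imagine a gambler who bets on successive attributes at the odds set by $F$. A gambler who believes in $Q$ turns one unit of capital into $Q(x)/F(x)$. If no such gambler made a profit on average, we would have no regret, since $\log y\le y-1$.

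We do not try to defeat all these gamblers. We defeat those whose capital, as a function of the transcript, has small norm for a certain kernel. For each attribute the algorithm keeps the sum of its past forecasting errors in the feature space. It chooses the next forecast so that this sum grows slowly, whichever symbol arrives. The main part of the proof shows that gamblers of small norm are enough to bound $\log(Q/F)$.

### 3.2 Description of the algorithm

For a pair $z=(p,a)$ let $\beta=\sqrt p$, a unit vector in $\mathbb R^b$, and let

$$v=\big(1,\ \beta,\ \mathbf 1_a/\beta(a)\big)\in\mathbb R^{2b+1}.$$

Put $L=6nb/\gamma$ and $u(z,z')=\langle v,v'\rangle/L$. Since $\|v\|^2\le3b/\gamma$, we have $0\le u\le1/(2n)$.

Let $\Lambda$ be the set of integer powers of two in $[1/(4n),8]$. For $\lambda\in\Lambda$ and $s\in\{0,2\}$ define

$$\kappa_{\lambda,s}(z,z')=e^{-\lambda\|\beta-\beta'\|^2}\Big(\langle\beta,\beta'\rangle^s+\frac{u(z,z')}{1-u(z,z')}\Big).$$

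This is a kernel, because the Gaussian factor is one and $u/(1-u)=\sum_{m\ge1}u^m$. On transcripts of length $j$ we use the kernel

$$K_j(z_{\le j},z'_{\le j})=\sum_{\lambda\in\Lambda}\ \sum_{s\in\{0,2\}}\ \prod_{i\le j}\kappa_{\lambda,s}(z_i,z_i').$$

Its feature map $\Phi_j$ satisfies $\|\Phi_j\|^2\le2|\Lambda|(1+1/n)^n\le\Gamma$, where $\Gamma=6|\Lambda|$. Finally, put $N=4T^2\Gamma^2b$. The algorithm appears in Figure 1. It does not need to know $k$.

---

**Procedure MAIN.** Set $\Theta_1=\dots=\Theta_n=0$. For $t=1,\dots,T$:

1. Draw $i_1,\dots,i_n$ independently and uniformly from $[N]$. Announce the forecaster $F^t$ given by $p_j=\texttt{FORECAST}(\Theta_j,z_{<j},i_j)$, with the current values of the $\Theta_j$.
2. Receive $x^t$. Form $\tilde x^t$ by replacing each attribute, independently with probability $\gamma$, by a uniform symbol.
3. Compute the transcript $z_j=(p_j,\tilde x^t_j)$, $j\le n$, of $\tilde x^t$ under $F^t$.
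4. For each $j$, add to $\Theta_j$ the vector
$$\Delta^t_j=\Phi_j(z_{\le j})-\sum_{a\in[b]}p_j(a)\,\Phi_j\big(z_{<j},(p_j,a)\big).$$

**Procedure FORECAST**$(\Theta_j,z_{<j},i)$.

1. For $p\in\mathcal P$ define $g(p)\in\mathbb R^b$ by $g(p)_a=\langle\Theta_j,\Phi_j(z_{<j},(p,a))\rangle$.
2. Let $p^{(1)}$ be uniform. Let $p^{(l+1)}$ be the Euclidean projection of $p^{(l)}+g(p^{(l)})/N$ onto $\mathcal P$.
3. Return $p^{(i)}$.

*Figure 1: The online algorithm.*

---

Each $\Theta_j$ is stored as a linear combination of at most $Tb$ feature vectors, so $g(p)$ is computed by evaluating $K_j$. Hence `MAIN`, and each forecaster that it announces, runs in time polynomial in $n$, $b$ and $T$.

## 4 Proof of learnability

### 4.1 Passing tests of small norm

A *test* is a sequence $V=(V_0,\dots,V_n)$, where $V_j$ is a non-negative function on transcripts of length $j$, such that

$$\sum_ap(a)\,V_j\big(z_{<j},(p,a)\big)\le V_{j-1}(z_{<j})\tag{1}$$

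for all $j\ge1$, all $z_{<j}$ and all $p\in\mathcal P$. Its *initial value* is the number $V_0$. Its *norm* is the maximum over $j\ge1$ of the norm of $V_j$ for $K_j$. Non-negative combinations of tests are tests. We write $V(F,x)$ for the value of $V_n$ on the transcript of $x$ under $F$.

**Lemma 4.1** *In every call to* `FORECAST`, *every $q\in\mathcal P$ satisfies*
$$\frac1N\sum_{l=1}^N\langle g(p^{(l)}),\,q-p^{(l)}\rangle\le1 .$$

**Proof:** We have $\|\Theta_j\|\le2T\sqrt\Gamma$, and so $\|g(p)\|^2\le N$. Projection onto $\mathcal P$ does not increase the distance to $q$. Therefore

$$\|q-p^{(l+1)}\|^2\le\|q-p^{(l)}\|^2-\tfrac2N\langle g(p^{(l)}),q-p^{(l)}\rangle+\tfrac1N .$$

Sum over $l$ and use $\|q-p^{(1)}\|^2\le1$. □

**Lemma 4.2** *For every sequence $x^1,\dots,x^T$ and every test $V$ of norm at most $B$,*

$$\frac1T\sum_tE\,V(F^t,x^t)\le\frac{V_0+nB\sqrt{6\Gamma/T}}{1-\epsilon}.$$

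**Proof:** Consider attribute $j$ in round $t$, and condition on the earlier rounds and on $z_{<j}$. The symbol $\tilde x^t_j$ is independent of $i_j$, and its distribution $q$ lies in $\mathcal P$. Before the update,
$$\langle\Theta_j,\Delta_j^t\rangle=\langle g(p_j),\mathbf 1_{\tilde x_j^t}-p_j\rangle .$$
By Lemma 4.1 this has conditional expectation at most 1. Also $\|\Delta^t_j\|^2\le4\Gamma$. Thus each round increases $E\|\Theta_j\|^2$ by at most $2+4\Gamma$, and at the end $E\|\Theta_j\|\le\sqrt{6\Gamma T}$.

Write $V_j=\langle w_j,\Phi_j\rangle$ with $\|w_j\|\le B$. By (1), along the transcript of $\tilde x^t$ we have $V_j-V_{j-1}\le\langle w_j,\Delta_j^t\rangle$. Summing over $j$ and $t$ gives

$$\sum_t\big(V(F^t,\tilde x^t)-V_0\big)\le B\sum_j\|\Theta_j\|.$$

Finally, given $F^t$, we have $\tilde x^t=x^t$ with probability at least $1-\epsilon$. Since $V\ge0$, it follows that $E\,V(F^t,\tilde x^t)\ge(1-\epsilon)\,E\,V(F^t,x^t)$. □

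### 4.2 Comparing a transcript with a product distribution

In Sections 4.2–4.4 we fix a product distribution $R$ and an integer $d\ge4$. Let $\rho_j=\sqrt{R_j}$. For a transcript with $z_j=(p_j,x_j)$ and $\beta_j=\sqrt{p_j}$, define

$$c_j=\langle\rho_j,\beta_j\rangle,\qquad \xi_j=\frac{\rho_j(x_j)}{\beta_j(x_j)}-c_j,\qquad \eta_j=\|\rho_j-\beta_j\|^2=2-2c_j .$$

Then $c_j\in[0,1]$ and $c_j+\xi_j\ge0$. Let $h_j=\eta_1+\dots+\eta_j$. This measures how far the forecasts have been from $R$. If $x_j$ is drawn from $p_j$, then

$$E\,\xi_j=0,\qquad E\,\xi_j^2=1-c_j^2\le\eta_j.\tag{2}$$

On the transcript of $x$ under $F$,

$$\sqrt{R(x)/F(x)}=\prod_{j\le n}(c_j+\xi_j).\tag{3}$$

A *monomial of degree $q$*, on transcripts of length $j$, is a function

$$e^{-\lambda h_j}\prod_{i\in[j]\setminus I}c_i^{\,s}\ \prod_{i\in I}\pi_i .$$

Here $\lambda\in\Lambda$, $s\in\{0,2\}$ and $I\subseteq[j]$. Each $\pi_i$ is a nonempty product of factors from $\{c_i,\xi_i,\eta_i\}$, with repetitions allowed, and the $\pi_i$ have $q$ factors in total. A monomial involves all $j$ attributes, but only those in $I$ contribute to its norm.

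**Lemma 4.3** *A monomial of degree $q$ has norm at most $(3\sqrt L)^q$ for $K_j$.*

**Proof:** The function $e^{-\lambda\eta_i}$ is the Gaussian kernel with one argument fixed at $\rho_i$, so it has norm at most 1 for that kernel. In the same way $c_i^s$ has norm at most 1 for $\langle\beta,\beta'\rangle^s$. Hence $e^{-\lambda\eta_i}c_i^s$ has norm at most 1 for $\kappa_{\lambda,s}$.

Each of $c_i,\xi_i,\eta_i$ is a linear form in $v$ with a coefficient vector of length at most 3. So it has norm at most $3\sqrt L$ for $u$. If $\pi_i$ has $m$ factors, its norm for $u^m$ is at most $(3\sqrt L)^m$. The same bound then holds for the norm of $e^{-\lambda\eta_i}\pi_i$ for $\kappa_{\lambda,s}$. Multiply over $i$, and note that $\prod_i\kappa_{\lambda,s}$ is a summand of $K_j$. □

### 4.3 A test for large likelihood ratios

The first test watches the low-order symmetric polynomials of the $\xi_j$, at every scale of the distance $h_j$. Define

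$$U_j=\sum_{\lambda\in\Lambda,\ \lambda\le1}\frac\lambda2\;e^{-\lambda h_j}\sum_{\ell=0}^{d+1}\lambda^\ell\,e_\ell(\xi_1,\dots,\xi_j)^2 .$$

**Lemma 4.4** *$U$ is a test with $U_0\le1$ and norm $(nb/\epsilon)^{O(d)}$.*

**Proof:** At step $j$, the value $e_\ell$ becomes $e_\ell+\xi_je_{\ell-1}$. By (2), the expectation of its square is at most $e_\ell^2+\eta_je_{\ell-1}^2$. So the inner sum grows in expectation by a factor of at most $1+\lambda\eta_j\le e^{\lambda\eta_j}$, which proves (1). The initial value is $\sum_{\lambda\le1}\lambda/2\le1$.

Expanding the squares writes $U_j$ as a sum of $(2n)^{O(d)}$ monomials of degree at most $2d+2$, with coefficients at most 1. Apply Lemma 4.3. □

To pass from low orders to all orders we use the following result.

**Theorem 4.5** ([Tao23], Theorem 1.1 and Remark 1.2) *Let $\xi\in\mathbb R^n$, $1\le d<n$ and $\theta>0$. If $e_\ell(\xi)^2\le\theta^\ell/\ell!$ for $\ell=d$ and $\ell=d+1$, then $e_\ell(\xi)^2\le(C\theta)^\ell/\ell!$ for all $d\le\ell\le n$.*

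**Lemma 4.6** *There are constants $C_1,C_2$ such that the following holds for every forecaster $F$ and every $x$. Let $\omega=\max\{1,e^{-d}U(F,x)\}$, $h=h_n$ and $h_*=3(C_1+1)d$.*

*(a) $\log\big(R(x)/F(x)\big)\le C_1d\,\omega^{4/d}-h/3$.*

*(b) If $\omega=1$ and $h\le h_*$, then $\big|\prod_j(c_j+\zeta\xi_j)\big|\le e^{C_2d}$ for all complex $\zeta$ with $|\zeta|=2$.*

**Proof:** Put $H=1+h/d$, so that $1\le H\le2n$. We first show that for every complex $\zeta$,

$$\log\Big|\prod_j(1+\zeta\xi_j)\Big|\le Cd\,\omega^{1/d}H^{1/4}\,\big(1+H|\zeta|^2\big).\tag{4}$$

Choose $\lambda\in\Lambda$ with $1/(2H)<\lambda\le1/H$. Then $\lambda h\le d$. Keeping one term in the definition of $U_n$ shows that

$$e_\ell(\xi)^2\le M\lambda^{-\ell}\quad\text{for }\ell\le d+1,\qquad\text{where } M=4He^{2d}\omega .$$

Let $\theta=(d+1)M^{1/d}/\lambda$. For $\ell\le d+1$ we have $\ell!\le(d+1)^\ell$. Hence the bound above is at most $M\theta^\ell/\ell!$ for all these $\ell$, and at most $\theta^\ell/\ell!$ for $\ell\in\{d,d+1\}$. By Theorem 4.5, which is not needed if $n\le d$, we get $e_\ell(\xi)^2\le M(C\theta)^\ell/\ell!$ for every $\ell$.

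Cauchy–Schwarz gives $\sum_\ell y^\ell/\sqrt{\ell!}\le\sqrt2\,e^{y^2}$ for $y\ge0$. Consequently

$$\Big|\prod_j(1+\zeta\xi_j)\Big|\le\sum_\ell|\zeta|^\ell|e_\ell(\xi)|\le\sqrt{2M}\,e^{C\theta|\zeta|^2}.$$

Now $\log M\le dM^{1/d}$ and $\theta\le4dHM^{1/d}$. Since $d\ge4$, we also have $M^{1/d}\le2e^2\omega^{1/d}H^{1/4}$. This proves (4).

*(a)* Assume $R(x)>0$. The inequality of arithmetic and geometric means, applied to $c_j+\xi_j$ and $2-c_j$, gives

$$(1+\xi_j/2)^2\ge(c_j+\xi_j)(1+\eta_j/2)\ge(c_j+\xi_j)\,e^{\eta_j/3}.$$

The last step uses $0\le\eta_j\le2$. By concavity, $\zeta^{-1}\log(1+\zeta\xi_j)$ is non-increasing for $\zeta\in(0,1/2]$. So for such $\zeta$,

$$\log(c_j+\xi_j)\le\zeta^{-1}\log(1+\zeta\xi_j)-\eta_j/3 .$$

Take $\zeta=1/(2\sqrt H)$, sum over $j$, and use (3) and (4). This yields

$$\log\frac{R(x)}{F(x)}\le Cd\,\omega^{1/d}H^{3/4}-\frac{2h}3 .$$

By Young's inequality, $C\omega^{1/d}H^{3/4}\le H/3+O(\omega^{4/d})$. Since $dH=d+h$, part (a) follows.

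*(b)* Let $\sigma=\mathrm{Re}\,\zeta\in[-2,2]$. Let $\zeta'$ be a complex number with real part $\sigma$ and $|\zeta'|^2=8$. We have
$$-2(1-c_j)\sigma\xi_j\le(1-c_j)^2+4\xi_j^2\quad\text{and}\quad c_j^2+(1-c_j)^2\le1 .$$
Therefore

$$|c_j+\zeta\xi_j|^2=c_j^2+2c_j\sigma\xi_j+4\xi_j^2\le1+2\sigma\xi_j+8\xi_j^2=|1+\zeta'\xi_j|^2 .$$

Apply (4) at $\zeta'$, with $\omega=1$ and $H\le3C_1+4$. □

### 4.4 A test for moderate likelihood ratios

Lemma 4.6(a) already gives regret $O(\log k)$. To reach $\epsilon$ we need a test that starts near 1 and ends at nearly $R/F$ or above. We get it by truncating the product (3).

Set $r=\lceil2(8h_*+d)\rceil$ and $D=r+3d+\lceil2(C_2+1)d\rceil$. Both are $O(d)$. On a transcript of length $j$, define $\alpha_\ell$, $A_\ell$ and $Z$ by

$$\prod_{i\le j}(c_i+\zeta\xi_i)=\sum_\ell\alpha_\ell\zeta^\ell,\qquad A_\ell=\alpha_0+\dots+\alpha_\ell,\qquad Z=\sum_{\ell\le D}4^\ell\alpha_\ell^2 .$$

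The square $A_D^2$ need not satisfy (1). We repair it with a cutoff in $h_j$ and a small multiple of $Z$. The cutoff is

$$G(h)=e^{-8h}\sum_{i\le r}\frac{(8h)^i}{i!}.$$

This is the probability that a Poisson variable with mean $8h$ is at most $r$, so it decreases with $h$. Comparing terms with the series for $e^{4h}$ and $e^{16h}$ gives

$$G(h)\le2^re^{-4h},\qquad 1-G(h)\le2^{-r}e^{8h}.\tag{5}$$

With $\mu=3\cdot2^{r-D}\le e^{-d}$, define

$$W_j=G(h_j)\,A_D^2+\mu\,e^{-4h_j}Z .$$

**Lemma 4.7** *$W$ is a test with $W_0\le1+e^{-d}$ and norm $(nb/\epsilon)^{O(d)}$. Whenever $U(F,x)\le e^d$,*

$$R(x)/F(x)\le(1+3e^{-d})\,W(F,x)+2e^{-d}.\tag{6}$$

**Proof:** Let unprimed quantities refer to length $j-1$ and primed ones to length $j$. Then $\alpha_\ell'=c_j\alpha_\ell+\xi_j\alpha_{\ell-1}$ and $A_D'=c_jA_D+\xi_jA_{D-1}$. By (2),

$$E\,Z'\le\big(c_j^2+4(1-c_j^2)\big)Z\le(1+3\eta_j)Z,$$

$$E\,(A_D')^2=c_j^2A_D^2+(1-c_j^2)A_{D-1}^2\le A_D^2+\eta_j|\alpha_D|\big(|A_D|+|A_{D-1}|\big).$$

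We have $|\alpha_D|\le2^{-D}\sqrt Z$. By Cauchy–Schwarz, $|A_D|$ and $|A_{D-1}|$ are at most $\sqrt{4Z/3}$. So the last term is at most $3\cdot2^{-D}\eta_jZ$. Using the monotonicity of $G$ and the first bound in (5),

$$E\,W_j\le G(h_{j-1})A_D^2+\mu e^{-4h_j}(1+4\eta_j)Z\le W_{j-1}.$$

This is (1). Also $W_0=1+\mu$.

For the norm, expand the powers of $h_j$ into products of at most $r$ of the $\eta_i$, and write
$$\alpha_\ell=\sum_{|J|=\ell}\ \prod_{i\in J}\xi_i\prod_{i\in[j]\setminus J}c_i .$$
Then $W_j$ is a sum of $(2n)^{O(d)}$ terms with coefficients $e^{O(d)}$. Apart from the factor $e^{-8h_j}$ or $e^{-4h_j}$, all but at most $r+2D$ attributes contribute exactly $c_i^2$ to a given term. So each term is a monomial with $s=2$ and degree at most $3r+4D$, and Lemma 4.3 applies.

It remains to prove (6), where $\omega=1$. If $h_n>h_*$, then $R(x)/F(x)\le e^{-d}$ by Lemma 4.6(a). Otherwise Lemma 4.6(b) and Cauchy's estimate give $|\alpha_\ell|\le2^{-\ell}e^{C_2d}$ at length $n$. By (3),

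$$\big|\sqrt{R(x)/F(x)}-A_D\big|\le2^{-D}e^{C_2d}\le e^{-d}.$$

It follows that $R(x)/F(x)\le(1+e^{-d})A_D^2+2e^{-d}$. The second bound in (5) gives $G(h_n)\ge1-e^{-d}$, and so $A_D^2\le W(F,x)/(1-e^{-d})$. This proves (6). □

### 4.5 From components to mixtures

**Lemma 4.8** *For every $Q\in\mathcal M_k$ there is a test $V$, with $V_0\le1+\epsilon$ and norm $(nb/\epsilon)^{O(\log(k/\epsilon))}$, such that for every forecaster $F$ and every $x$,*

$$\log\frac{Q(x)}{F(x)}\le V(F,x)-1+\epsilon .$$

**Proof:** Write $Q=\sum_{m\le k}w_mR^{(m)}$. Let $U^{(m)}$ and $W^{(m)}$ be the tests of $R^{(m)}$, with $d=\lceil C\log(k/\epsilon)\rceil$. Define

$$V=(1+3e^{-d})\sum_mw_mW^{(m)}+(C_1+2)\,d\,e^{-d}\sum_mU^{(m)} .$$

For $C$ large enough, $2e^{-d}\le\epsilon$ and $V_0\le1+O(kde^{-d})\le1+\epsilon$. The norm bound follows from Lemmas 4.4 and 4.7.

Fix $F$ and $x$, and drop them from the notation. Call $m$ *bad* if $U^{(m)}>e^d$. Let
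$$Y=(1+3e^{-d})\sum_mw_mW^{(m)}+2e^{-d}.$$
By (6), and because $Y\ge e^{-d}$,

$$\frac QF\le Y+\sum_{m\text{ bad}}\frac{R^{(m)}}F\le Y\prod_{m\text{ bad}}\Big(1+e^d\,\frac{R^{(m)}}F\Big).$$

For a bad $m$ we have $\omega=e^{-d}U^{(m)}>1$. By Lemma 4.6(a), the logarithm of its factor is at most
$$2d+C_1d\omega\le(C_1+2)\,d\,e^{-d}U^{(m)}.$$
Taking logarithms and using $\log Y\le Y-1$ gives $\log(Q/F)\le V-1+2e^{-d}$. □

### 4.6 Putting it all together

**Theorem 4.9** *Procedure* `MAIN` *runs in time polynomial in $n$, $b$ and $T$. If $T\ge(nb/\epsilon)^{C\log(k/\epsilon)}$, then for every sequence $x^1,\dots,x^T\in[b]^n$ and every $Q\in\mathcal M_k$,*
$$\mathrm{Reg}(Q)\le7\epsilon .$$

**Proof:** Let $V$ be the test of Lemma 4.8 and let $B$ be its norm. For $C$ large enough, $nB\sqrt{6\Gamma/T}\le\epsilon$. Lemmas 4.2 and 4.8 give

$$\mathrm{Reg}(Q)\le\frac{1+2\epsilon}{1-\epsilon}-1+\epsilon\le7\epsilon .\qquad\square$$

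**Theorem 4.10** *There is an algorithm that, given examples from any distribution $P$ on $[b]^n$, outputs with probability $1-\delta$ a forecaster $F$ such that*

$$KL(P\|F)\le\min_{Q\in\mathcal M_k}KL(P\|Q)+\epsilon .$$

*Its sample size and running time, and the time to evaluate or sample $F$, are at most $(nb/\epsilon)^{O(\log(k/\epsilon))}\,\mathrm{poly}(\log(1/\delta))$.*

**Proof:** We obtain error $9\epsilon$, and the theorem follows by rescaling. Let $Q$ attain the minimum. Run `MAIN` on $T$ independent examples, with $T$ as in Theorem 4.9, and choose $t\in[T]$ uniformly. Since $F^t$ is independent of $x^t$, the excess loss
$$X=\mathrm{Loss}_P(F^t)-\mathrm{Loss}_P(Q)$$
satisfies $E\,X\le7\epsilon$.

The uniform distribution belongs to $\mathcal M_k$, so $X\ge-n\log b$. Markov's inequality for $X+n\log b$ gives
$$\Pr[X\le8\epsilon]\ge\frac{\epsilon}{n\log b+8\epsilon}.$$
After $O(\epsilon^{-1}n\log b\,\log(2/\delta))$ independent repetitions, with probability $1-\delta/2$ some candidate has excess loss at most $8\epsilon$.

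The loss of a candidate on any example lies in $[0,n\log(b/\gamma)]$. By Hoeffding's inequality, a fresh sample of polynomial size estimates the losses of all candidates to within $\epsilon/2$, with probability $1-\delta/2$. Output the candidate with the smallest estimate. □

With a number of examples that does not depend on $k$, the same algorithm still has regret independent of $n$.

**Corollary 4.11** *Let $d\ge4$ be an integer, and run* `MAIN` *with $\epsilon=1/2$ and $T\ge(nb)^{Cd}$. Then $\mathrm{Reg}(Q)=O(d\,k^{4/d})$ for every sequence, every $k$ and every $Q\in\mathcal M_k$.*

**Proof:** By Lemma 4.6(a), $\log(Q/F)\le C_1d\,\big(1+\sum_mU^{(m)}\big)^{4/d}$. By Lemmas 4.2 and 4.4, each $U^{(m)}$ has expected average at most 4. Apply Jensen's inequality. □

## 5 Lower bounds

A statistical query of tolerance $\tau$ is a function $q$ with values in $[-1,1]$. The answer is any number within $\tau$ of $E_P[q]$. The first bound shows that algorithms limited to such queries need an exponent of the same order as ours, already for $k=2$.

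**Theorem 5.1** *Let $b=2$, $\epsilon\le1/24$ and $d=\lfloor\log_2((k-1)/(6\epsilon))\rfloor\le n$. Suppose that an agnostic learner with error $\epsilon$ makes $S$ statistical queries of tolerance $\tau$ and succeeds with probability $2/3$. Then*
$$S/\tau^2\ge\tfrac23\tbinom nd-4/\epsilon^2 .$$

The second bound shows that the output cannot be required to lie in $\mathcal M_k$.

**Theorem 5.2** *Let $b=k=2$ and fix $\alpha\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time agnostic learner with error $n^{1-\alpha}$ and success probability $3/4$ always outputs a member of $\mathcal M_2$.*

Both proofs are in the Appendix.

## References

[ADHP09] D. Aloise, A. Deshpande, P. Hansen and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 2009.

[ADKL25] A. Arulandu, I. Diakonikolas, D. Kane and J. Li. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472, 2025.

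[CGG01] M. Cryan, L. A. Goldberg and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Computing*, 2001.

[CK26] S. Chen and A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

[CKZV10] A. Chernov, Y. Kalnishkan, F. Zhdanov and V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 2010.

[CM19] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[FH21] D. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.

[FM99] Y. Freund and Y. Mansour. Estimating a mixture of two product distributions. *COLT*, 1999.

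[FOS08] J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Computing*, 2008.

[FP26] G. Farina and J. C. Perdomo. Defensive generation. Preprint, 2026.

[GY14] P. Gopalan and A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials. ECCC TR14-019, 2014.

[JRT08] A. Juditsky, P. Rigollet and A. B. Tsybakov. Learning by mirror averaging. *Annals of Statistics*, 2008.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[LB99] J. Q. Li and A. R. Barron. Mixture density estimation. *NIPS*, 1999.

[Tao23] T. Tao. A Maclaurin type inequality. arXiv:2310.05328, 2023.

[VTS05] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[ZAT+25] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. *ICML*, 2025.

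## A Proofs

In this appendix the alphabet is $\{-1,+1\}$.

**Proof of Theorem 5.1:** We use the standard parity argument [Kea98]. Let $P_0$ be uniform. For $|I|=d$ let $\chi_I(x)=\prod_{i\in I}x_i$ and $P_I=(1+\chi_I)P_0$. Put $p=(k-1)2^{-d}$, so that $6\epsilon\le p<1/2$.

Choose $k-1$ assignments to $I$ with $\chi_I=1$, and let $\mathcal A$ be the union of their subcubes. Then $P_0(\mathcal A)=p$ and $P_I(\mathcal A)=2p$. With $w=p/(1-p)$, the mixture $Q=(1-w)P_0+wP_0(\cdot\mid\mathcal A)$ belongs to $\mathcal M_k$. It satisfies

$$E_{P_I}\log\frac Q{P_0}=2p\log2+(1-2p)\log\frac{1-2p}{1-p}\ge(2\log2-1)p\ge2\epsilon .$$

So an output $F$ that succeeds for $P_I$ has $E_{P_I}\log(F/P_0)\ge\epsilon$. Let $g=\sqrt{F/P_0}$, for which $E_{P_0}g^2=1$. Then

$$\epsilon\le2E_{P_I}[g-1]\le2E_{P_0}[g\chi_I].$$

By Parseval's identity, a single $F$ succeeds for at most $4/\epsilon^2$ sets $I$.

Let the oracle answer a query $q$ with $E_{P_0}[q]$ whenever this is legal. By Parseval's identity again, it is illegal for at most $1/\tau^2$ sets $I$. Fix the learner's coins. For all but $S/\tau^2$ sets $I$ it receives the same answers and produces the same output. It therefore succeeds for at most $S/\tau^2+4/\epsilon^2$ sets. Averaging over the coins proves the theorem. □

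**Proof of Theorem 5.2:** Let $a_1,\dots,a_N\in\{-1,0,1\}^r$, and let $I$ be uniform on $[N]$. For a binary variable $Z$ jointly distributed with $I$, put $v(Z)=E\,\|E[a_I\mid Z]\|^2$. This is convex in the probabilities $\Pr[Z=1\mid I=i]$, so its maximum $v^*$ is attained by a partition of the points. Thus $v^*$ is a rational number with denominator at most $N^3$. It determines the optimal 2-means cost, which is NP-hard to compute for such points [ADHP09].

For $0<\sigma\le1/2$ and an integer $m$, define a distribution $P$ on $n=rm$ bits. Given $I$, the bits $X_j$ are independent, and each coordinate of $\sigma a_I$ is the mean of $m$ of them. Let

$$\mathcal H^*=\min_Z\sum_jH(X_j\mid Z),$$

where $H$ denotes entropy and $Z$ ranges over binary variables jointly distributed with $(I,X)$. Then

$$\mathcal H^*\le\min_{Q\in\mathcal M_2}\mathrm{Loss}_P(Q)\le\mathcal H^*+\log2 .$$

For the first inequality, let $Z$ name the component of $Q$ that gives $X$ the larger probability. For the second, take the equal mixture of the two products of conditional marginals.

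Let $y=E[X\mid Z]$ and $y'=E[\,E[X\mid I]\mid Z]$. The covariance of $X-E[X\mid I]$ is at most the identity. So each value of $Z$ contributes at most 1 to $E\|y-y'\|_2^2$, and $E\|y-y'\|_1\le\sqrt{2n}$.

Write the entropy of a bit with mean $t$ as $\log2-\varphi(t)$. For $|t'|\le1/2$ and $|t|\le1$ we have $\varphi(t')=t'^2/2+O(t'^4)$ and $|\varphi(t)-\varphi(t')|=O(|t-t'|)$. The entries of $y'$ lie in $[-\sigma,\sigma]$, and $E\|y'\|_2^2=m\sigma^2v(Z)$. Hence

$$\mathcal H^*=n\log2-\tfrac12m\sigma^2v^*\pm O(n\sigma^4+\sqrt n).$$

Run the supposed learner on $P$. Move each marginal probability of its output into $[1/n,1-1/n]$. The result is still in $\mathcal M_2$, its loss has grown by at most $O(1)$, and we can estimate this loss to within 1 by sampling. This gives $v^*$ with error

$$O\Big(r\sigma^2+\frac{\sqrt n+n^{1-\alpha}}{m\sigma^2}\Big).$$

Choose $1/\sigma$, and then $m$, to be large enough polynomials in $N$ and $r$. The error is then below $N^{-6}/2$, which determines $v^*$ exactly. □
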